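# Counterfactual Extrapolation via Differential Independence: A Threshold at $d_Cd_S$

Claude

*Autonomous unpublished manuscript*

## Abstract

Content-style models are used to combine the content of one sample with the style of another. When the two factors are dependent, the requested pair may never occur in the data. We ask whether content-style differential independence (CSDI), the orthogonality of the content and style Jacobians, determines the generator at such pairs. The answer depends on how the data dimension $d$ compares with the *product* of the content and style dimensions. For $d_C+d_S\le d\le d_Cd_S$, we give explicit generators that are determined, among all smooth CSDI maps, by their values on a latent half-space. Their values on bounded unseen regions are Lipschitz stable under violations of orthogonality. For $d>d_Cd_S$, no generator has this stability. For $d\ge(d_C+2)(d_S+2)$, every CSDI generator can be altered inside any open set while remaining exactly CSDI. We also give a rank condition on content-style interactions that guarantees extrapolation from every connected open support, and show that it can hold with $d=d_Cd_S-O(d_C+d_S)$.

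## 1. Introduction

Multi-domain data is commonly described by a generator $x=g(c,s)$ that renders a content $c$ in a style $s$. Domain translation and counterfactual generation evaluate the learned generator at a content and a style taken from different samples.

### 1.1 Existing Approaches and Challenges

Timilsina et al. (2026) identify content and style from unpaired domains under CSDI and a domain variability condition. A main attraction of their result is that the factors may be dependent. Their theory takes the latent space to be a full product, but dependence can remove whole regions of that product from the data. This happens in their own architecture: the content and style codes are invertible images of noise vectors with a shared block, so the training pairs of each domain lie in a set of positive codimension. Recombining codes leaves this set.

The closest guarantees for unseen combinations require the generator to be additive (Lachapelle et al., 2023), to have only low-order interactions between blocks (Brady et al., 2025), or to combine its components by a known rule (Wiedemer et al., 2023). CSDI imposes none of these restrictions. It is, however, a differential equation, and a learner can enforce it where there is no data. This leads to our question: *Does differential independence determine the generator at content-style pairs that were never observed?*

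### 1.2 Contributions

Write $p=d_C$ and $q=d_S$.

*(i) Extrapolation from orthogonality.* For every $d$ with $p+q\le d\le pq$, explicit CSDI generators are determined by their values on a half-space (Theorem 3.1). Generators with sufficiently rich interactions extrapolate from any connected open support (Theorem 3.3). The learner needs no knowledge of the form of the true generator.

*(ii) A sharp threshold for stability.* A generator with Lipschitz-stable counterfactuals exists if and only if $p+q\le d\le pq$ (Theorem 3.4).

*(iii) Impossibility for high-dimensional data.* If $d\ge(p+2)(q+2)$, no CSDI generator is determined on any unseen open set (Theorem 4.1).

## 2. Background

### 2.1 Content-Style Model

Let $\mathcal C\subseteq\mathbb R^p$ and $\mathcal S\subseteq\mathbb R^q$ be connected open sets. Put $z=(c,s)$ and $n=p+q$. The indices $i,j$ refer to content coordinates, and $\alpha,\beta$ to style coordinates. For $g:\mathcal C\times\mathcal S\to\mathbb R^d$, define

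$$\Phi(g)=(J_cg)^\top J_sg=(\partial_ig\cdot\partial_\alpha g)_{i,\alpha}.$$

A *CSDI generator* is a smooth ($C^\infty$) embedding with $\Phi(g)=0$. We write $\|\cdot\|_k$ for the $C^k$ norm.

For a CSDI generator $g$ and a perturbation $v$, the product rule gives

$$\Phi(g+v)=Lv+\Phi(v),\qquad (Lv)_{i\alpha}=\partial_iu_\alpha+\partial_\alpha\theta_i-2\omega_{i\alpha},\tag{1}$$

where

$$u_\alpha=\partial_\alpha g\cdot v,\qquad \theta_i=\partial_ig\cdot v,\qquad \omega_{i\alpha}=\partial_i\partial_\alpha g\cdot v.$$

### 2.2 Counterfactual Identifiability

Let $\Omega\subseteq\mathcal C\times\mathcal S$ be the set of pairs observed in at least one domain, with projections $\Omega_C$ and $\Omega_S$. As in the definition of compositional generalization by Brady et al. (2025), we suppose that disentanglement has succeeded on the data:

$$\widehat g(\gamma_C(c),\gamma_S(s))=g(c,s)\quad\text{on }\Omega,$$

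for diffeomorphisms $\gamma_C,\gamma_S$. Separate changes of the two variables preserve CSDI, so we absorb them into $\widehat g$. The question is then whether

$$\widehat g=g\ \text{ on }\Omega,\qquad \Phi(\widehat g)=0\ \text{ on }\mathcal C\times\mathcal S\tag{2}$$

implies $\widehat g=g$ on $\Omega_C\times\Omega_S$. The competitor $\widehat g$ is never assumed to be analytic.

## 3. Main Results

### 3.1 Channel-Gain Generators

Let $\nu(t)=(1,t)/\sqrt{1+|t|^2}$ for a vector $t$ of any length. Take matrices $P_\alpha\in\mathbb R^{k_\alpha\times p}$ of full row rank, with $0\le k_\alpha\le p-1$ and $\bigcap_\alpha\ker P_\alpha=\{0\}$. On $\mathbb R^p\times\mathbb R^q$, define

$$g(c,s)=\big(e^{s_1}\nu(P_1c),\ \dots,\ e^{s_q}\nu(P_qc)\big).\tag{3}$$

Content produces $q$ normalized channels and style sets their gains, much as in adaptive instance normalization (Huang & Belongie, 2017).

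The map is CSDI because $|\nu|=1$. It is an embedding because $s_\alpha$ and $P_\alpha c$ are smooth functions of channel $\alpha$. Its output dimension is $d=q+\sum_\alpha k_\alpha$. Taking the $P_\alpha$ to be coordinate projections realizes every $d$ with $p+q\le d\le pq$.

### 3.2 Identifiability Results

**Theorem 3.1 (Extrapolation from a Half-Space).** *Let $g$ be as in (3). Let $\ell$ be a linear functional on $\mathbb R^p$ that does not vanish identically on any $\ker P_\alpha$, and let*

$$\Omega=\Big\{(c,s):\ \ell(c)+\textstyle\sum_\alpha s_\alpha<t_0\Big\}.$$

*Every $C^5$ map $\widehat g$ satisfying (2) equals $g$ on $\mathbb R^p\times\mathbb R^q$.*

The proof is in Appendix A. On this support, each content appears only below its own level of total gain. Orthogonality determines how it looks at all other gains.

To handle arbitrary connected supports, we use a condition on the mixed Hessian. The dot product is extended bilinearly to $\mathbb C^d$.

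**Assumption 3.2 (Rich Interaction).** At every latent point:

1. $\partial_i\partial_\alpha g\cdot\partial_\beta g=0$ for all $i,\alpha,\beta$.
2. For each nonzero $a\in\mathbb C^d$ with $a\cdot\partial_\beta g=0$ for all $\beta$, the $p\times q$ matrix $(a\cdot\partial_i\partial_\alpha g)$ has rank at least three.

Under CSDI, the first condition says that $(J_sg)^\top J_sg$ does not depend on content. The second says that every output direction orthogonal to style carries a content-style interaction of rank at least three.

**Theorem 3.3 (Extrapolation from Any Connected Support).**

*(a) Let $g$ be a CSDI generator satisfying Assumption 3.2, and let $\Omega$ be connected and open. Every smooth $\widehat g$ satisfying (2) equals $g$ on $\Omega_C\times\Omega_S$.*

*(b) Suppose $\lfloor p/3\rfloor\lfloor q/3\rfloor\ge2(p+q)-4$ and $p,q\ge3$, as holds whenever $p,q\ge39$. Then such a generator exists on a product of balls, with $d=(p-2)(q-2)+q$.*

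The proof is in Appendix B. In part (a), $\Omega$ may be an arbitrarily thin neighborhood of a curve. The dimension in part (b) is the largest that Assumption 3.2 allows, since matrices of rank at most two form a variety of codimension $(p-2)(q-2)$.

### 3.3 Impact of Inexact Orthogonality

A trained model satisfies the constraint only approximately. We call $g$ *stable* on a nonempty open set $U$ if there are $k$, $C$ and $\eta>0$ such that

$$\|\widehat g-g\|_0\le C\|\Phi(\widehat g)\|_k\quad\text{whenever }\ \widehat g-g\in C_c^\infty(U),\ \ \|\widehat g-g\|_k\le\eta .$$

This asks little: everything outside $U$ is known exactly, and any finite number of derivatives may be used.

**Theorem 3.4 (Sharp Threshold for Stability).**

*(a) Let $g$ be as in (3). For every compact set $K$ and every $B>0$, there is a constant $C$ such that*

$$\|\widehat g-g\|_0\le C\|\Phi(\widehat g)\|_3$$

*whenever $\widehat g=g$ outside $K$ and $\|\widehat g-g\|_6\le B$.*

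*(b) Let $d>pq$. For every CSDI generator $g$ and every nonempty open $U$, there is a nonzero $v\in C_c^\infty(U,\mathbb R^d)$ with $\Phi(g+\varepsilon v)=\varepsilon^2\Phi(v)$ for all $\varepsilon$.*

*Consequently, a CSDI generator that is stable on some open set exists if and only if $p+q\le d\le pq$.*

The proof is in Appendix C. In case (b), a counterfactual error of order $\varepsilon$ costs only $O(\varepsilon^4)$ in a squared orthogonality penalty.

## 4. Non-Identifiability for High-Dimensional Data

A little above the threshold, even exact orthogonality is insufficient.

**Theorem 4.1 (No Generator Extrapolates).** *Let $d\ge(p+2)(q+2)$, let $g$ be any CSDI generator, and let $U$ be any nonempty open subset of $\mathcal C\times\mathcal S$. There is a CSDI generator $\widehat g\ne g$ that equals $g$ outside a compact subset of $U$.*

The proof is in Appendix D. No genericity or rank condition on the second derivatives of $g$ is needed.

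If $U\subseteq\Omega_C\times\Omega_S$ is unobserved, the two generators induce the same distribution in every domain and assign the same codes to every observed sample. They nevertheless give different translations.

The construction starts from the spiral $e^{x+y}e^{\mathrm i(x-y)}\in\mathbb C$, whose $x$- and $y$-derivatives are orthogonal. Substituting functions $x(c)$ and $y(s)$ that tend rapidly to $-\infty$ at the boundaries of two balls gives a compactly supported CSDI map. If $g$ has two unused output coordinates, one can place this map there. In general, the available normal directions rotate with $(c,s)$, and the resulting error must be corrected exactly.

**Remark 4.2.** The AFHQ and CelebA-HQ experiments of Timilsina et al. (2026) use $(p,q)=(500,12)$ and $d=49152$, while $(p+2)(q+2)=7028$. At those dimensions, correct behavior on unseen regions requires some inductive bias beyond smoothness and CSDI. Their stated MNIST dimensions, $(p,q)=(96,32)$ and $d=3072$, happen to satisfy $d=pq$.

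## 5. Related Works

**Compositional Generalization.** Lachapelle et al. (2023) prove Cartesian-product extrapolation for additive decoders. Brady et al. (2025) extend it to generators whose third-order cross derivatives vanish. They list Jacobian orthogonality among the conditions whose known guarantees cover disentanglement but not compositional generalization. Theorems 3.1 and 3.3 supply such guarantees. The generators (3) have nonzero cross derivatives of every order, and Theorem 3.3 uses a lower bound on interaction where these works use an upper bound.

**Orthogonal Jacobians.** Gresele et al. (2021) and Buchholz et al. (2022) study the identification of latent variables under orthogonality. Simon et al. (2026) treat dependent factors, assuming that all factor combinations are in the support. Grant & Vickers (2009) study the block-orthogonality equations for $p=q=2$ and observe that every covector is characteristic. This degeneracy is why our uniqueness proofs begin by eliminating variables.

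**Isometric Embeddings.** Our threshold is analogous to the dimension $n(n+1)/2$ in the theory of rigid and flexible isometric embeddings (Nash, 1956; Berger et al., 1983). We borrow several tools: the counting argument for underdetermined linear operators (Gromov, 1986, §2.3.8), the regularity condition for horizontal submanifolds (Gromov, 1996, §4.2), and Günther's (1989) device for avoiding loss of derivatives. The use of the Nullstellensatz to control derivatives follows Smith (1970). The Gram matrices in Appendix B.2 are invariant under partial transposition and have no product vector in their range, so they are entangled states in the sense of Horodecki's (1997) range criterion.

## 6. Conclusion

Differential independence can determine unseen content-style combinations, but only when the output dimension is at most about $d_Cd_S$. For stable recovery, the threshold is exactly $d_Cd_S$.

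**Limitations and Future Works.** For $pq<d<(p+2)(q+2)$, we rule out stability but do not decide exact uniqueness. Below the threshold, our results cover the stated classes of generators; the spiral example shows that some restriction is necessary. The positive results assume disentanglement on the observed support, and they require the learner to impose orthogonality at recombined pairs.

# Supplementary Materials

We use the Landau–Kolmogorov inequality. On a fixed convex body or solid convex cone, and with the same constant on its translates,

$$\|v\|_j\le C\|v\|_0^{1-j/k}\|v\|_k^{j/k},\qquad 0\le j\le k.\tag{4}$$

## A. Proof of Theorem 3.1

Let $v=\widehat g-g$, $f=Lv$ and $t(c,s)=\ell(c)+\sum_\alpha s_\alpha$. Choose $X_\alpha\in\ker P_\alpha$ with $\ell(X_\alpha)>0$.

**Step 1 (Elimination).** Let $f_\alpha,\omega_\alpha\in\mathbb R^p$ be the columns of $f$ and $\omega$. Put $E=\sum_\alpha\partial_\alpha$. The generator (3) satisfies $Eg=g$ and $(X_\alpha\cdot\nabla_c)\partial_\alpha g=0$. Together with (1), this gives

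$$\theta=\sum_\alpha\omega_\alpha,\qquad X_\alpha\cdot\omega_\alpha=0,\qquad f_\alpha=\nabla_cu_\alpha+\partial_\alpha\theta-2\omega_\alpha.\tag{5}$$

Set $\bar u=\sum_\alpha u_\alpha$, $\bar f=\sum_\alpha f_\alpha$ and $\psi_\alpha=(E-2)u_\alpha-\partial_\alpha\bar u$. Then

$$\begin{aligned}
(X_\alpha\cdot\nabla_c)\psi_\alpha&=X_\alpha\cdot\big((E-2)f_\alpha-\partial_\alpha\bar f\big),\\
-2\bar u&=\textstyle\sum_\alpha\psi_\alpha,\\
(E-2)u_\alpha&=\psi_\alpha+\partial_\alpha\bar u,\\
(E-2)\theta&=\bar f-\nabla_c\bar u.
\end{aligned}\tag{6}$$

The second and third lines follow from the definition of $\psi_\alpha$. The fourth is the sum over $\alpha$ of the last equation in (5). For the first line, take the dot product of that equation with $X_\alpha$, apply $E-2$, and substitute the fourth line.

**Step 2 (Linear estimate).** For small $\kappa>0$, the set $\Gamma=\{z:t(z)\ge\kappa|z|\}$ is a solid convex cone containing every $(X_\alpha,0)$ and $(0,\mathbf 1)$. Fix $e$ in its interior and put $D_\tau=\tau e-\Gamma$. These sets increase to $\mathbb R^n$, and each $D_\tau\cap\{t\ge t_0\}$ is bounded.

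Suppose $\varphi$ vanishes on $\{t<t_0\}$ and $(Y\cdot\nabla-\lambda)\varphi=r$, where $Y\in\Gamma\setminus\{0\}$. Then

$$\varphi(z)=\int_0^\infty e^{\lambda a}\,r(z-aY)\,da.$$

For $z\in D_\tau$, the ray stays in $D_\tau$ and enters $\{t<t_0\}$ in bounded time. Thus $\|\varphi\|_j\le C\|r\|_j$ on $D_\tau$.

Applying this to (6), and then using (5), bounds the following quantities in turn by $C\|f\|_3$:

$$\|\psi_\alpha\|_2,\qquad \|\bar u\|_2,\qquad \|u_\alpha\|_1,\qquad \|\theta\|_1,\qquad \|\omega_\alpha\|_0.$$

The vector $\nu(P_\alpha c)$ and its first derivatives span $\mathbb R^{k_\alpha+1}$. Hence $u_\alpha$ and $\omega_\alpha$ determine channel $\alpha$ of $v$, with locally bounded coefficients. We obtain $\|v\|_0\le C\|Lv\|_3$ on $D_\tau$.

By the product rule and (4), $\|\Phi(v)\|_3\le C\|v\|_0\|v\|_5$. Therefore

$$\|v\|_0\le C\|\Phi(\widehat g)\|_3+C\|v\|_0\|v\|_5\qquad\text{on }D_\tau.\tag{7}$$

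The constant is uniform for $\tau$ in bounded intervals. So far we have used only that $v$ is $C^5$ and vanishes on $\{t<t_0\}$.

**Step 3 (Continuation).** Now assume $\Phi(\widehat g)=0$. For very negative $\tau$, we have $v=0$ on $D_\tau$. Suppose the supremum $\tau_*$ of such $\tau$ is finite. Then $v$ and its derivatives through order five vanish on $D_{\tau_*}$. By uniform continuity on bounded sets, the $C^5$ norm of $v$ on $D_\tau$ tends to zero as $\tau\downarrow\tau_*$. Inequality (7) then forces $v=0$ on $D_\tau$ for some $\tau>\tau_*$, a contradiction. ∎

## B. Proof of Theorem 3.3

### B.1 Extrapolation

Let $v=\widehat g-g$ and $f=Lv$. Let $Z$ be the set where $v$ vanishes to infinite order. A *box* is a product of two open balls of the same radius $\delta\le1$, centered at $(c_0,s_0)$. Its *cross* is the subset where $c=c_0$ or $s=s_0$.

**Step 1 (Control of a mixed derivative).** Near a given point, choose a smooth frame $e_1,\dots,e_{d-q}$ of the orthogonal complement of the range of $J_sg$. Write

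$$v=\sum_la_le_l+J_sg\,\big((J_sg)^\top J_sg\big)^{-1}u.$$

By CSDI, $\theta$ is a pointwise linear function of $a$. By Assumption 3.2(1), $\omega=\sum_la_lW_l$, where $W_l=(e_l\cdot\partial_i\partial_\alpha g)$.

Define

$$(\mathcal D\omega)_{ij\alpha\beta}=\partial_j\partial_\beta\omega_{i\alpha}-\partial_i\partial_\beta\omega_{j\alpha}-\partial_j\partial_\alpha\omega_{i\beta}+\partial_i\partial_\alpha\omega_{j\beta}.$$

This operator annihilates $(\partial_iu_\alpha)$ and $(\partial_\alpha\theta_i)$. By (1),

$$\mathcal D\Big(\sum_la_lW_l\Big)=-\tfrac12\mathcal Df.\tag{8}$$

Let $\sigma(\xi,\eta)$ be the principal symbol of the left side, as an operator on $a$, at the given point. It has bidegree $(1,1)$ in $(\xi,\eta)\in\mathbb C^p\times\mathbb C^q$.

Suppose $\sigma(\xi,\eta)a=0$, with $\xi_j\ne0$ and $\eta_\beta\ne0$ for some $j,\beta$. Solving for the $(i,\alpha)$ entry shows that $\sum_la_lW_l$ has the form $\xi y^\top+x\eta^\top$. Its rank is at most two, so $a=0$ by Assumption 3.2(2). Thus $\sigma$ is injective whenever $\xi\ne0$ and $\eta\ne0$.

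By the Nullstellensatz, a power of each $\xi_i\eta_\alpha$ lies in the ideal of maximal minors of $\sigma$. Hence, for some $k\ge1$, so does every monomial of bidegree $(k,k)$. By Cramer's rule, the map $Q\mapsto Q\sigma$ takes row vectors of bidegree $(k-1,k-1)$ onto all row vectors of bidegree $(k,k)$. This finite-dimensional surjectivity persists at nearby points, with a bounded right inverse.

Apply the corresponding differential operators to (8). On any box in a fixed neighborhood of the given point,

$$|\nabla_c^k\nabla_s^ka|\le C\|f\|_{2k}+C\sum_{\substack{b,b'\le k\\ b+b'<2k}}|\nabla_c^b\nabla_s^{b'}a|.\tag{9}$$

**Step 2 (A cross determines a small box).** Suppose the cross of such a box lies in $Z$. Taylor's formula, first in $c$ and then in $s$, gives

$$\|\nabla_c^b\nabla_s^{b'}a\|_0\le C\delta^{2k-b-b'}\|\nabla_c^k\nabla_s^ka\|_0\qquad(b,b'\le k).$$

For small $\delta$, the sum in (9) can be absorbed into the left side. This yields $\|a\|_0+\|\nabla_sa\|_0\le C\|f\|_{2k}$.

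Next, integrate $\partial_iu_\alpha=f_{i\alpha}-\partial_\alpha\theta_i+2\omega_{i\alpha}$ from $c_0$, where $u=0$. We obtain $\|v\|_0\le C\|f\|_{2k}$. Since $f=-\Phi(v)$, rescaling (4) gives

$$\|v\|_0\le C\|v\|_{2k+1}^2\le C\delta^{-(4k+2)}\|v\|_0\|v\|_{4k+2}.$$

The center lies in $Z$, so $\|v\|_{4k+2}\le C_v\delta^{4k+3}$. Hence $v=0$ on the box when $\delta$ is small enough. For our fixed $v$, the required bound on $\delta$ is locally uniform in the center, and therefore uniform on compact sets.

**Step 3 (Propagation).** Let $A\subseteq\mathcal C$ and $B\subseteq\mathcal S$ be connected open sets, and let $(c_0,s_0)\in A\times B$. We claim that

$$(A\times\{s_0\})\cup(\{c_0\}\times B)\subseteq Z\quad\Longrightarrow\quad A\times B\subseteq Z.\tag{10}$$

Given $(c,s)\in A\times B$, join $c_0$ to $c$ in $A$ and $s_0$ to $s$ in $B$. Choose $\delta$ so that Step 2 applies at all centers in the product of the paths, and the $\delta$-neighborhoods of the paths lie in $A$ and $B$. Subdivide the paths by points $c_l$ and $s_m$, with consecutive distances less than $\delta$.

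The cross at $(c_l,s_m)$ is covered by the boxes at $(c_l,s_{m-1})$ and $(c_{l-1},s_m)$. When an index is zero, the hypothesis of (10) covers the corresponding arm. Induction on $l+m$ proves (10).

Finally, any two points of $\Omega$ are joined by a finite chain of boxes $A_l\times B_l\subseteq\Omega$ in which consecutive boxes intersect. Applying (10) at a point of each successive intersection gives $(\bigcup_lA_l)\times(\bigcup_lB_l)\subseteq Z$. Hence $\Omega_C\times\Omega_S\subseteq Z$. ∎

### B.2 Existence

We first construct the mixed Hessian at one point and then integrate it. Let $V$ be the space of real bilinear forms in $x\in\mathbb R^p$ and $y\in\mathbb R^q$. Put $\kappa=2(p+q)-4$, the dimension of the cone of complex $p\times q$ matrices of rank at most two.

**Step 1 (A model space of relations).** Split the $x$-variables into groups $x^1,x^2,x^3$ of size $\lfloor p/3\rfloor$ and a remainder $x^0$. Split the $y$-variables similarly. Choose $\kappa$ distinct pairs $t=(a,b)$ with $a\le\lfloor p/3\rfloor$ and $b\le\lfloor q/3\rfloor$. Set

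$$m_t^r=x_a^ry_b^r,\qquad k_t=m_t^1+m_t^2+m_t^3,\qquad K=\operatorname{span}\{k_t\}.$$

We verify four properties.

- **(P1)** If $\sum_tk_t\ell_t=0$ with $\ell_t\in V$, then $\ell_t=\sum_{t'}A_{tt'}k_{t'}$ for an antisymmetric matrix $A$.
- **(P2)** If $\sum_tk_t\ell_t=0$ with each $\ell_t$ a linear form in $y$, then all $\ell_t$ vanish.
- **(P3)** No nonzero element of $K$ is divisible by $y_1$.
- **(P4)** There is a linear functional $\Lambda$ on forms of bidegree $(2,2)$ such that $(\ell,\ell')\mapsto\Lambda(\ell\ell')$ is positive semidefinite on $V$, with kernel exactly $K$.

For (P1), let $\ell_t^{rr'}$ be the part of $\ell_t$ of type $x^ry^{r'}$. Unless $r=r'\ne0$, choose $\rho\in\{1,2,3\}\setminus\{r,r'\}$. The part of the relation of type $x^\rho x^ry^\rho y^{r'}$ is $\sum_tm_t^\rho\ell_t^{rr'}=0$, which forces $\ell_t^{rr'}=0$. For distinct $r,\rho\in\{1,2,3\}$, the relation also gives

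$$\sum_tm_t^\rho\ell_t^{rr}+\sum_tm_t^r\ell_t^{\rho\rho}=0.$$

Comparing coefficients shows that $\ell_t^{rr}=\sum_{t'}A^r_{tt'}m_{t'}^r$, with $A^r=-(A^\rho)^\top$. Since there are three groups, the matrices $A^r$ coincide and are antisymmetric.

For (P2), the terms of type $x^\rho y^\rho y^r$ with $\rho\ne r$ show that the $y^r$-part of every $\ell_t$ vanishes. Property (P3) holds because nonzero elements of $K$ have rank at least three.

For (P4), let $\Lambda$ be the sum of the evaluations at the following points:

- $(e_i,e_\alpha)$, for each monomial $x_iy_\alpha$ that occurs in no $k_t$;
- $(e_a^r+e_a^\rho,\ e_b^r-e_b^\rho)$, for each chosen $(a,b)$ and all distinct $r,\rho\in\{1,2,3\}$.

A bilinear form vanishes at all these points exactly when it belongs to $K$.

**Step 2 (Perturbation).** All four properties persist under small perturbations of the $k_t$. Properties (P2) and (P3) are injectivity conditions, so they are open. Antisymmetric relations always exist, so (P1) says that multiplication on $K\otimes V$ has the largest possible rank. That rank is therefore locally constant, and the annihilator of its image $K\cdot V$ varies continuously with $K$. We can thus perturb $\Lambda$ so that it annihilates the new $K\cdot V$ and remains positive definite on a fixed complement of $K$. This preserves (P4).

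A generic system of $\kappa$ linear equations meets a complex algebraic cone of dimension $\kappa$ only at zero. Real systems with this property are dense. We may therefore also require that no nonzero complex matrix of rank at most two, viewed as a functional on $V$, annihilates $K$.

Give $H=V/K$ the inner product from (P4), and let $M_{i\alpha}\in H$ be the class of $x_iy_\alpha$. Then $\dim H=(p-2)(q-2)$, and

$$M_{i\alpha}\cdot M_{j\beta}=M_{i\beta}\cdot M_{j\alpha},\qquad \operatorname{rank}(a\cdot M_{i\alpha})\ge3\quad\text{for all }0\ne a\in H\otimes\mathbb C.\tag{11}$$

**Step 3 (Integration).** Identify $\mathbb R^d$ with $\mathbb R^q\oplus H$. We seek a matrix function $N(c)\in\mathbb R^{d\times q}$, with columns $N_\alpha$, such that

$$N^\top dN=0,\qquad N(0)=\begin{pmatrix}I_q\\0\end{pmatrix},\qquad \partial_iN_\alpha(0)=M_{i\alpha}.\tag{12}$$

We use Cartan's test and the Cartan–Kähler theorem (Bryant et al., 1991, Ch. III) in the following form. Consider an analytic exterior differential system and a flag of integral elements $E_0\subset\dots\subset E_p$, whose polar spaces have codimensions $r_j$. If the integral $p$-planes near $E_p$ form a manifold of codimension $r_0+\dots+r_{p-1}$, then an analytic integral manifold is tangent to $E_p$.

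Our system on $\mathbb R^{d\times q}$ is generated by the $q^2$ one-forms $N_\alpha\cdot dN_\beta$ and their differentials. The vectors $M_i=(M_{i1},\dots,M_{iq})$ are independent by (P3), and they span an integral element by (11). The polar equations of $E_j=\operatorname{span}(M_1,\dots,M_j)$, for a vector $(a_1,\dots,a_q)$, are

$$a_\alpha\in H,\qquad M_{i\alpha}\cdot a_\beta-M_{i\beta}\cdot a_\alpha=0\quad(i\le j,\ \alpha<\beta).$$

These equations are independent. A dependence would give coefficients $\lambda_{i\alpha\beta}$, antisymmetric in $\alpha,\beta$, with $k^\beta=\sum_{i,\alpha}\lambda_{i\alpha\beta}x_iy_\alpha\in K$ for every $\beta$. Antisymmetry gives $\sum_\beta k^\beta y_\beta=0$, so $\lambda=0$ by (P2). Hence $r_j=q^2+j\binom q2$.

Integral $p$-planes are defined by $pq^2+\binom p2\binom q2=\sum_{j<p}r_j$ equations. Their differentials are independent, because differentiation in the successive basis vectors gives a block triangular matrix with the polar equations on its diagonal. Cartan's test is satisfied, so (12) has a local solution.

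Put $g(c,s)=N(c)s$. Equation (12) gives CSDI and Assumption 3.2(1). At $(0,e_1)$, the map is an immersion by (P3) and satisfies Assumption 3.2(2) by (11). Both conditions are open. Restricting $g$ to a small product of balls completes the proof. ∎

## C. Proof of Theorem 3.4

**(a)** Choose $t_0$ and $\tau$ in Appendix A so that $K\subseteq D_\tau\cap\{t\ge t_0\}$. If the claim fails, there are nonzero maps $v_m$, supported in $K$, with

$$\|v_m\|_6\le B,\qquad \|\Phi(g+v_m)\|_3\le\|v_m\|_0/m.$$

By Arzelà–Ascoli, a subsequence converges in $C^5$ to a map $v$ with $\Phi(g+v)=0$. Theorem 3.1 gives $v=0$. But (7) then gives $1\le C/m+C\|v_m\|_5\to0$, a contradiction.

**(b)** The formal adjoint $L^*$ is a first-order operator from $pq$ functions to $d$ functions. We seek a nonzero scalar-valued operator $Q$ of order at most $k$, acting on $d$ functions, such that $QL^*=0$.

No derivative in $QL^*$ falls on a coefficient of $Q$. At each point, the condition is therefore a homogeneous linear system of $pq\binom{n+k+1}{n}$ equations in $d\binom{n+k}{n}$ unknowns. Since $d>pq$, there are more unknowns than equations for large $k$. On an open subset of $U$ where the system has constant rank, it has a smooth nonzero solution.

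Taking adjoints gives $LQ^*=0$ with $Q^*\ne0$. Choose a test function $\varphi$ in that subset with $v=Q^*\varphi\ne0$. Then $Lv=0$, and (1) proves the claim.

Letting $\varepsilon\to0$ in (b) excludes stability when $d>pq$. Embeddings require $d\ge p+q$, and (a) covers every remaining dimension. ∎

## D. Proof of Theorem 4.1

Let $T(z)$ be the span of the first derivatives of $g$ and the mixed derivatives $\partial_i\partial_\alpha g$. Translate a point of $U$ where $\dim T$ is maximal to the origin. Near it, $T$ has constant dimension.

Choose a set $F$ of index pairs such that the first derivatives of $g$, together with $\partial_i\partial_\alpha g$ for $(i,\alpha)\notin F$, form a basis of $T$ near the origin. Then

$$\dim T^\perp=d-n-pq+|F|\ \ge\ m:=|F|+n+4.$$

Let $\Pi(z)$ be a smooth $d\times m$ matrix with orthonormal columns in $T(z)^\perp$.

We add a scalar content variable $x$ and a scalar style variable $y$. The index $I$ ranges over $(c,x)$, the index $A$ over $(s,y)$, and $J$ over all $n+2$ variables. In Steps 1–3, $\Phi$ refers to this enlarged splitting. Put $w=e^{x+y}$.

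**Step 1 (An exact model).** Let $F_\alpha=\{i:(i,\alpha)\in F\}$. For $|s|<1$, define

$$\mu(c,s)=\tfrac1{\sqrt2}\Big(\nu(c),\ \sqrt{1-|s|^2},\ s_1\nu(c_{F_1}),\ \dots,\ s_q\nu(c_{F_q})\Big)\in\mathbb R^{m-2}.$$

Then $|\mu|=1$ and $\partial_i\mu\cdot\partial_\alpha\mu=0$. Set

$$h=w\,\big(\mu,\ e^{\mathrm i\sqrt2(x-y)}\big)\in\mathbb R^{m-2}\times\mathbb C=\mathbb R^m.$$

We have $\partial_xh\cdot\partial_yh=w^2\big(1+\operatorname{Re}(1+\mathrm i\sqrt2)^2\big)=0$. The other entries of $\Phi(h)$ vanish by the properties of $\mu$. Also, $\partial_i\partial_\alpha h=0$ for $(i,\alpha)\notin F$.

Consider the vectors

$$w^{-1}\partial_xh,\quad w^{-1}\partial_yh,\quad w^{-1}\partial_x\partial_yh,\quad w^{-1}\partial_i\partial_yh,\quad w^{-1}\partial_x\partial_\alpha h,\quad w^{-1}\partial_i\partial_\alpha h,\tag{13}$$

where the last family is restricted to $(i,\alpha)\in F$. They are independent at $z=0$. Indeed, at that point $\mu$, $\partial_i\mu$, $\partial_\alpha\mu$ and $\partial_i\partial_\alpha\mu$ for $(i,\alpha)\in F$ are nonzero and mutually orthogonal, and the three points $1\pm\mathrm i\sqrt2$ and $3$ are not collinear.

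The Gram matrix of (13) does not depend on $(x,y)$. For a small $r>0$, the vectors are therefore uniformly independent on

$$D'=\{|z|<2r,\ x+y<1\}.$$

Let $D=\{|z|<r,\ x+y<0\}$. Below, a function is $O(\delta)$ or $O(1)$ if it and each of its derivatives satisfy that bound uniformly on $D'$.

**Step 2 (An approximate solution and a right inverse).** For small $\delta>0$, set

$$G_0=g(\delta z)+\delta^3\,\Pi(\delta z)h.$$

The cross terms in $\Phi(G_0)$ vanish by (1), because the columns of $\Pi$ are orthogonal to $T$. Since $\Pi(\delta z)=\Pi(0)+O(\delta)$ and $\Phi(h)=0$,

$$\Phi(G_0)=\delta^6w^2\mathcal E,\qquad \mathcal E=O(\delta).$$

We claim that there is a matrix function $\Xi=O(1)$ such that, for every $b=(b_J,b_{IA})$, the vector $\varphi=\Xi b$ solves

$$\partial_JG_0\cdot\varphi=\delta^3w\,b_J,\qquad \partial_I\partial_AG_0\cdot\varphi=\delta^3w\,b_{IA}.\tag{14}$$

For $(i,\alpha)\in F$, the vector $\partial_i\partial_\alpha[g(\delta z)]$ is a linear combination of the first derivatives of $g(\delta z)$, with $O(\delta)$ coefficients, and its mixed derivatives outside $F$, with $O(1)$ coefficients. Subtract the same combination of equations from equation $(i,\alpha)$ of (14). Then divide:

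- the equations for first derivatives in $z$ by $\delta$;
- the equations for $(i,\alpha)\notin F$ by $\delta^2$;
- all remaining equations by $\delta^3w$.

Up to $O(\delta)$, the rows of the first two groups are the chosen basis of $T(0)$. The rows of the third group are, up to $O(\delta)$, the images of (13) under $\Pi(0)$, which lie in $T(0)^\perp$. The resulting matrix $M$ thus has uniformly full row rank for small $\delta$. The right side is $Bb$ with $B=O(1)$, since $w=O(1)$ on $D'$. The choice $\Xi=M^\top(MM^\top)^{-1}B$ proves the claim.

If $b$ is a smooth function, $v=w\,\Xi b$ and $G=G_0+\delta^3v$, then (14) and the product rule give

$$\delta^{-6}\Phi(G)_{IA}=\partial_I(w^2b_A)+\partial_A(w^2b_I)-2w^2b_{IA}+w^2\mathcal E_{IA}+\partial_Iv\cdot\partial_Av.\tag{15}$$

**Step 3 (Exact correction).** We use a weighted form of Günther's identity. For smooth $v$,

$$(\Delta-9)(\partial_Iv\cdot\partial_Av)=\partial_I(\Delta v\cdot\partial_Av)+\partial_A(\Delta v\cdot\partial_Iv)+\rho_{IA},\tag{16}$$

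where

$$\rho_{IA}=2\sum_J\partial_I\partial_Jv\cdot\partial_A\partial_Jv-2\Delta v\cdot\partial_I\partial_Av-9\,\partial_Iv\cdot\partial_Av.$$

Let $X=C^{2,1/2}(\mathbb R^{n+2})$ be the global Hölder space. The operator

$$P=w^{-2}(\Delta-9)w^2=\Delta+4\partial_x+4\partial_y-1$$

is elliptic, with constant coefficients and a negative zeroth-order term. It is therefore an isomorphism from $X$ to $C^{0,1/2}(\mathbb R^{n+2})$ (Krylov, 1996, Ch. 4). Its Fourier symbol never vanishes, so it is also injective on bounded functions.

For $\varphi\in X$ and $v=w\varphi$, define

$$Y_J(\varphi)=P^{-1}\big(w^{-2}\Delta v\cdot\partial_Jv\big),\qquad R_{IA}(\varphi)=P^{-1}\big(w^{-2}\rho_{IA}\big).$$

The weights cancel, so these are bounded quadratic maps on $X$ that commute with translations.

Choose a cutoff $\chi$ with bounded derivatives, equal to one on $D$ and supported in $D'$. Consider

$$\varphi=\chi\,\Xi\Big(-Y(\varphi),\ \tfrac12\big(R(\varphi)+\mathcal E\big)\Big).\tag{17}$$

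The quadratic part is bounded uniformly in $\delta$, and the constant term is $O(\delta)$. For small $\delta$, the right side is a contraction on a fixed small ball of $X$. Its fixed point satisfies $\|\varphi\|_X\le C\delta$.

All derivatives of $\varphi$ are bounded. To see this, translate the coefficients of (17) by $a\in\mathbb R^{n+2}$. The translated coefficients depend smoothly on $a$ in $X$, because all their derivatives are bounded. By the implicit function theorem, the fixed point also depends smoothly on $a$ in $X$. By uniqueness, that fixed point is $\varphi(\cdot+a)$.

We now have

$$\partial_Iv\cdot\partial_Av=\partial_I(w^2Y_A)+\partial_A(w^2Y_I)+w^2R_{IA}.$$

Indeed, by (16), the difference of the two sides is $w^2$ times a bounded function annihilated by $P$. Substituting this identity and (17) into (15) gives $\Phi(G)=0$ on $D$. Moreover,

$$G=g(\delta z)+\delta^3e^{x+y}\,\Psi,\qquad \Psi=\Pi(\delta z)\,h/w+\varphi.\tag{18}$$

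Every derivative of $\Psi$ is bounded on $D$. For small $\delta$, $\Psi$ is nowhere zero there, since $|h/w|=\sqrt2$.

**Step 4 (Removing the extra variables).** Fix such a $\delta$, small enough that the closed ball of radius $\delta r$ lies in $U$. For $|c|,|s|<r/2$ and a parameter $\tau>0$, put

$$x(c)=-\tau-\frac1{r^2/4-|c|^2},\qquad y(s)=-\frac1{r^2/4-|s|^2},$$

and define

$$\widehat g(\delta c,\delta s)=G\big(c,x(c),s,y(s)\big).$$

Set $\widehat g=g$ elsewhere.

At the boundary of this product of balls, $e^{x(c)+y(s)}$ decays faster than any polynomial in the derivatives of $x$ and $y$ grows. By (18), $\widehat g-g$ is therefore smooth, nonzero and compactly supported in $U$. Since $x$ depends only on $c$ and $y$ only on $s$, the chain rule gives $\Phi(\widehat g)=0$.

Finally, $\|\widehat g-g\|_1=O(e^{-\tau})$. A sufficiently $C^1$-small perturbation of an embedding, supported in a fixed compact set, is an embedding. Hence $\widehat g$ is a CSDI generator for large $\tau$. ∎
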